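\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Bern}{\mathsf{Bern}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\KL}{d_{\mathsf{KL}}}
\allowdisplaybreaks

\title{Efficient Subgraph Detection Using Queries:\\ Removing the Logarithms by Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

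\begin{document}
\maketitle

\begin{abstract}
We ask how many edge queries a polynomial-time algorithm needs to decide whether a $k$-vertex subgraph of density $p$ has been planted in an $n$-vertex Erd\H{o}s--R\'enyi graph of density $q<p$. Huleihel, Mazumdar and Pal showed that $O((n/k)^3\log^3 n)$ non-adaptive queries suffice when $k=\Omega(\sqrt{n\log n})$. We remove all three logarithms. An adaptive test with $\Q$ queries has risk at most $\exp(-\Q k^3\chi^2(p\|q)/(2n^3))+o(1)$. Under the planted clique conjecture, the constant in the exponent is optimal among efficient adaptive algorithms that confine their heavily queried vertices to a small set chosen in advance.

We also show that the logarithms cannot all be removed without adaptivity. Under the same conjecture, every efficient non-adaptive algorithm with $o((n/k)^3\log\log n)$ queries is asymptotically no better than guessing. For polynomials of logarithmic degree we prove an unconditional lower bound of order $(n/k)^3\log(n/k)$, which a polynomial-time test matches. Earlier lower bounds fell short of $(n/k)^3$ by a factor $n^{\epsilon}$, and the only earlier reduction from planted clique was for rectangular query sets.
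\end{abstract}

\section{Introduction}

The planted dense subgraph ($\mathsf{PDS}$) problem is a standard model for detecting a single community in a network. It is also a standard example of a statistical-computational gap. With constant edge densities, a community of logarithmic size can be detected by exhaustive search, while all known efficient tests need size of order $\sqrt n$ \cite{AKS98}.

When the community is larger than $\sqrt n$, a test need not read the whole graph, and the gap reappears in the number of entries that it reads. Up to logarithmic factors, $(n/k)^2$ entries suffice with unlimited computation, and the known efficient tests read $(n/k)^3$. This paper studies the second quantity at the level of logarithms and constants. At that level, adaptive and non-adaptive queries behave differently.

\subsection{Model Formulation and Goal}

Fix $0<q<p\le1$. In $\cG(n,q)$, each pair of vertices in $[n]$ is an edge independently with probability $q$. In $\cG(n,k,p,q)$, a uniformly random $k$-set $\cK$ is drawn first, and the pairs inside $\cK$ have probability $p$ instead. We call the vertices of $\cK$ \emph{planted}.

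\begin{definition}[Query-$\mathsf{PDS}$ detection]
An algorithm reads at most $\Q$ entries of the adjacency matrix $\A$ of a graph $\mathsf G_n$ and must decide between
\[
\cH_0:\ \mathsf G_n\sim\cG(n,q)\qquad\text{and}\qquad \cH_1:\ \mathsf G_n\sim\cG(n,k,p,q).
\]
It is \emph{non-adaptive} if it chooses all its queries before seeing any answer. Its \emph{risk} $\R$ is the sum of its Type-I and Type-II error probabilities.
\end{definition}

We write $\pr_i,\E_i,\Var_i$ for probabilities, means and variances under $\cH_i$. Logarithms are natural, and implicit constants may depend on $p$ and $q$. Throughout,
\begin{equation}
\rho\triangleq\frac kn,\qquad L\triangleq\log\frac nk,\qquad \chi^2\triangleq\chi^2(p\|q)=\frac{(p-q)^2}{q(1-q)},\qquad \lambda\triangleq \Q\rho^3\chi^2 .
\end{equation}
Thus $\lambda$ is the budget in units of $n^3/(k^3\chi^2)$. Our goal is to find how large $\lambda$ must be for efficient detection, with and without adaptivity.

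Two of our lower bounds need further definitions. A non-constant polynomial $g$ in the answers \emph{weakly separates} the hypotheses if
\[
|\E_1g-\E_0g|=\Omega\big(\max\{\Var_0 g,\Var_1g\}^{1/2}\big).
\]
This is the usual success criterion for low-degree tests \cite{MVW24}. Our adaptive lower bound concerns the following class.

\begin{definition}[Pooled algorithms]\label{def:pool}
An adaptive algorithm is \emph{pooled} if, before its first query, it selects a set $\cP$ of $o(\rho^{-2}/\log n)$ vertices with the following property. For some constant $\delta>0$, with probability $1-o(1)$ under $\cH_0$, each vertex outside $\cP$ takes part in at most $\rho^{-1+\delta}$ queries.
\end{definition}

A pooled algorithm may query any pair, and each query may depend on all earlier answers.

\subsection{Related Work and Main Contributions}

R\'acz and Schiffer \cite{RS20} showed that the statistical query complexity of detecting a planted clique ($p=1$, $q=1/2$) is $(n/k)^2$ up to logarithms. Mardia, Asi and Chandrasekher \cite{MAC20} gave an efficient degree test with $\widetilde O((n/k)^3)$ queries. They also derived a lower bound of $(n/k)^3n^{-\epsilon}$ from the planted clique conjecture, for non-adaptive algorithms with a rectangular query set.

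Our starting point is Theorem~1 of Huleihel, Mazumdar and Pal \cite{HMP24}. It gives statistical bounds of order $(n/k)^2L^2$ for general $p$ and $q$, and a polynomial-time test with $\lambda=O(\log^3n)$ when $k=\Omega(\sqrt{n\log n/\chi^2})$. They conjectured that no efficient test exists when $\Q\ll(n/k)^3$. For planted cliques, the degree-on-a-cut test of Huleihel \cite[Theorem~5]{Hul26} has $\lambda=O(\log^2n)$, which is the best upper bound that we have found in the literature. Mardia, Verchand and Wein \cite{MVW24} proved that polynomials of degree $o(\log^2n)$ fail on every set of $(n/k)^3n^{-\epsilon}$ non-adaptive queries. They asked whether adaptivity helps, and whether arbitrary query sets can be handled by a reduction from planted clique.

We improve the computational part of the theorem in \cite{HMP24} from $\lambda=O(\log^3 n)$ to any $\lambda\to\infty$, and we prove lower bounds on the same scale. Assuming planted clique hardness, and for $k\le n^{1-\epsilon}$, these establish the conjecture of \cite{HMP24} for all non-adaptive algorithms. They also show that adaptivity saves an unbounded factor.

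Several of our tools come from earlier work.
\begin{itemize}
\item Repeating Wald's sequential test to find a rare biased coin, and the logarithmic factor that this saves, are known from \cite{LPXG11,MTN13,CK14}. Our adaptive test applies this idea to vertex degrees.
\item Trading running time for signal by enumerating a few planted vertices goes back to \cite{AKS98}.
\item Conditioning on the absence of planted vertices of high query degree is taken from \cite{MVW24}.
\item Amplifying a small advantage by random embeddings is due to Hirahara and Shimizu \cite{HS23,HS24}; see also \cite{NR25}. Lemma~\ref{lem:mult} is a version of their embedding argument.
\end{itemize}
The main new arguments are the two reductions in Sections~\ref{sec:nonad} and~\ref{sec:ad}. Neither produces an instance close to $\cH_1$ in total variation. Each simulates only part of the planted subgraph and accounts for the rest by a change of measure.

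\subsection{Main Results}

Let $c_0\triangleq\min\{1/(100\chi^2),\,1/(2\log(p/q))\}$.

\begin{theorem}[Efficient detection of a planted dense subgraph]\label{thm:main}
Suppose that $k=o(n)$, let $s$ be an integer with $1\le s\le c_0L$, and fix $\epsilon>0$.
\begin{enumerate}
\item (Adaptive sufficiency) Let $k\ge3\sqrt{n\log n/\chi^2}$. For every $\Q$, there is a polynomial-time adaptive algorithm with at most $\Q$ queries, Type-I error $o(1)$, and Type-II error at most
\begin{equation}\label{eq:curve}
e^{-\lambda/2}+o(1)=\exp\Big(-\frac{\Q k^3\chi^2}{2n^3}\Big)+o(1).
\end{equation}

\item (Non-adaptive sufficiency) Let $v\triangleq(1+\chi^2)^s-1$, $k\ge8\sqrt{snL/v}$ and $2s\le r\le L^2$. There is a non-adaptive algorithm that uses $(n/k)^{O(s)}$ operations, has risk at most $e^{-r/8}+o(1)$, and makes
\begin{equation}
\Q\le\frac{31\,rs}{v}\cdot\frac{n^3}{k^3}\log\frac nk
\end{equation}
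queries.

\item (Non-adaptive low-degree bound) For any set of
\begin{equation}\label{eq:ldbudget}
\Q=o\Big(e^{-10s\chi^2}\cdot\frac{n^3}{k^3}\log\frac nk\Big)
\end{equation}
queries, no polynomial of degree at most $sL$ in the answers weakly separates $\cH_0$ and $\cH_1$.
\end{enumerate}
For the last two items, assume Conjecture~\ref{conj:pc} below at some density $\gamma\le q/p$.
\begin{enumerate}
\setcounter{enumi}{3}
\item (Non-adaptive hardness) Let $\sqrt n\le k\le n^{1-\epsilon}$. Every polynomial-time non-adaptive algorithm with
\begin{equation}
\Q=o\Big(\frac{n^3}{k^3}\log\log n\Big)
\end{equation}
has $\R\ge1-o(1)$.

\item (Optimality of the exponent) Let $n^{1/2+\epsilon}\le k\le n^{1-\epsilon}$ and $\lambda=O(1)$. Every polynomial-time pooled algorithm has $\R\ge\frac12e^{-\lambda/2}-o(1)$. If its Type-I error is $o(1)$, then its Type-II error is at least $e^{-\lambda/2}-o(1)$. The algorithm of item~1 is pooled, so it attains this bound.
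\end{enumerate}
\end{theorem}

Items~1 and~2 are proved in Section~\ref{sec:upper}, and the lower bounds in Section~\ref{sec:lower}. Items~1 and~4 separate the two query models. With $\Q=(n/k)^3\sqrt{\log\log n}$, the adaptive risk tends to $0$, while every efficient non-adaptive algorithm has risk at least $1-o(1)$.

Items~2 and~3 with constant $s$ place the non-adaptive threshold at $(n/k)^3L$, with degree $O(L)$ serving as the usual proxy for time polynomial in $n/k$. For growing $s$, both bounds have the form $e^{-\Theta(s)}(n/k)^3L$ if we take $r=2s$.

Item~5 is false without the restriction on running time, because the exhaustive scan test of \cite{HMP24} is pooled and succeeds with $\lambda\to0$. We do not prove item~5 for adaptive algorithms that are not pooled.

In the lower bounds, ``polynomial-time'' allows any sequence of randomized circuits of polynomial size. The circuits may toss biased coins, which fair coins simulate up to an exponentially small error.

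\begin{conjecture}[Planted clique at density $\gamma\in(0,1)$]\label{conj:pc}
If $\kappa=o(\sqrt N)$, then every sequence of polynomial-size randomized circuits for testing $\cG(N,\gamma)$ against $\cG(N,\kappa,1,\gamma)$ has $\liminf_{N\to\infty}\R>0$.
\end{conjecture}

This is the $o(\sqrt N)$ form of the conjecture; see, e.g., \cite{BB20}. It covers larger cliques than the formal statement in \cite{HMP24}, which has $\kappa\le N^{1/2-\Omega(1)}$, but it only excludes vanishing risk. The usual density $\gamma=1/2$ suffices whenever $p\le2q$, and in particular for the planted clique model. Assuming the conjecture at smaller densities follows \cite{HWX15}.

\section{Algorithms and Upper Bounds}\label{sec:upper}

Let $f(1)\triangleq p/q$ and $f(0)\triangleq(1-p)/(1-q)$, so that $f$ is the likelihood ratio of one planted pair. We will repeatedly use the bound $\pr_1(I\subseteq\cK)\le\rho^{|I|}$ for a fixed set $I$, and the Taylor expansion
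\begin{equation}\label{eq:taylor}
\KL\big(q\,\|\,q+\pi(p-q)\big)=(1+O(\pi))\,\frac{\pi^2\chi^2}{2}\qquad\text{as }\pi\to0 .
\end{equation}

\subsection{Sequential Degree Test}

We prove item~1. We may assume that $L^{-1/8}\le\lambda\le L$. Below this range, always deciding $\cH_0$ satisfies \eqref{eq:curve}. Above it, we use only part of the budget.

A query between a planted vertex and a random partner returns $1$ with probability about $q'\triangleq q+\rho(p-q)$. Let $\xi(1)\triangleq\log\frac{q'}q$ and $\xi(0)\triangleq\log\frac{1-q'}{1-q}$, both of which are $O(\rho)$. Set $D\triangleq\KL(q\|q')$ and
\[
a\triangleq L^{-1/2},\qquad m_1\triangleq\Big\lceil\frac{12\log L}{D}\Big\rceil,\qquad m_2\triangleq\Big\lceil\frac{16L}{\rho^2\chi^2}\Big\rceil,\qquad h\triangleq\Big\lfloor(1-L^{-1/8})\frac{\Q D}{a}\Big\rfloor .
\]
By \eqref{eq:taylor}, $a\rho h=(1-o(1))\lambda/2$, so $\rho h\to\infty$ and $\rho h\le L^{3/2}$. The assumption on $k$ gives $L\le\frac12\log n$, and hence $m_2\le8n/9+1$. Also $m_1=o(an)$ and $h=o(n)$. There are therefore enough vertices to run Algorithm~\ref{alg:seq}.

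\begin{algorithm}[ht]
\caption{\texttt{Sequential Degree Test}}\label{alg:seq}
\begin{algorithmic}[1]
\FOR{each candidate $u\in\cP\triangleq[h]$}
\STATE Draw a fresh uniformly random list $w_1,\dots,w_{m_1+m_2}$ of distinct vertices outside $\cP$.
\STATE \emph{Screening.} Query $\A_{uw_t}$ for $t=1,\dots,m_1$ in order. Move to the next candidate as soon as $S_t\triangleq\sum_{i\le t}\xi(\A_{uw_i})\le-a$.
\STATE \emph{Confirmation.} Query $u$ with the remaining $m_2$ partners. If the fraction of ones is at least $(q+q')/2$, stop and decide $\cH_1$.
\ENDFOR
\STATE Decide $\cH_0$. Also stop and decide $\cH_0$ whenever the next query would exceed the budget $\Q$.
\end{algorithmic}
\end{algorithm}

For the analysis, suppose that every candidate is processed, with no stopping. Under $\cH_1$, condition on a set $\cK$ with $|\cK\cap\cP|=(1+o(1))\rho h$. Such sets have total probability $1-o(1)$. Different candidates then behave independently.

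\paragraph{Number of queries.} The answers of a non-planted candidate are i.i.d.\ $\Bern(q)$. If its screening takes $\tau$ queries, then Wald's identity gives $D\,\E\tau=-\E S_\tau\le a+O(\rho)$. Moreover,
\[
\E e^{\xi/2}=\sqrt{qq'}+\sqrt{(1-q)(1-q')}=1-(1+O(\rho))D/4 .
\]
By Markov's inequality, the candidate reaches confirmation with probability at most $e^{a/2}(\E e^{\xi/2})^{m_1}\le L^{-3+o(1)}$. Since $m_2=O(L/D)$, its expected cost is at most $(1+O(1/L))\,a/D$.

The total cost of the non-planted candidates thus has mean at most $(1-\frac12L^{-1/8})\Q$ and variance at most $(m_1+m_2)\Q=O(\rho L^2\Q^2)$. The planted candidates together cost at most $2\rho h(m_1+m_2)=O(\rho L^3\Q)$. As $\rho=e^{-L}$, Chebyshev's inequality shows that the budget suffices with probability $1-o(1)$.

\paragraph{Type-I error.} By Bernstein's inequality, a non-planted candidate passes confirmation with probability at most $\exp(-(1-o(1))m_2\rho^2\chi^2/8)=\rho^{2-o(1)}$. A union bound over $h\le L^{3/2}/\rho$ candidates gives $o(1)$.

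\paragraph{Type-II error.} Let $u$ be a planted candidate. The fraction of planted vertices outside $\cP$ is
\[
\rho'=\rho+O(\rho h/n)=\rho+O(\rho^2\sqrt L).
\]
The laws of $m$ draws with and without replacement from an urn of $N$ balls of two colors are within total variation distance $4m/N$ \cite[Theorem~4]{DF80}. Combining this with Pinsker's inequality, the first $m_1$ answers of $u$ are within distance
\[
O\big(m_1/n+\sqrt{m_1}\,|\rho'-\rho|\big)=o(a)
\]
of an i.i.d.\ $\Bern(q')$ sequence. For such a sequence, $e^{-S_t}$ is a nonnegative martingale with mean $1$, so it reaches $e^a$ with probability at most $e^{-a}$.

The last $m_2$ answers of $u$ have mean $q'+o(\rho)$ and non-positive covariances. By Chebyshev's inequality, they fall below the confirmation threshold with probability $O(1/(m_2\rho^2))=o(a)$.

Hence $u$ passes both stages with probability at least $1-e^{-a}-o(a)=(1-o(1))a$. The probability that no planted candidate passes is at most $\exp(-(1-o(1))a\rho h)=e^{-\lambda/2}+o(1)$. This proves item~1.

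\paragraph{The test is pooled.} In the range of item~5, $h=o(\rho^{-2}/\log n)$. Under $\cH_0$, the numbers of queries spent on the candidates are independent of the partner lists. Given these numbers, the number of queries at a vertex outside $\cP$ is a sum of independent indicators with mean at most $\Q/(n-h)=O(\rho^{-1+2\epsilon})$. Chernoff's bound and a union bound verify Definition~\ref{def:pool} with $\delta=\epsilon$.

\subsection{Tuple Scan Test}

We prove item~2 using Algorithm~\ref{alg:scan}. The choice of $c_0$ gives $v\le(p/q)^s\le\rho^{-1/2}$. The assumption on $k$ then gives $m\le n/2$ and $k\ge\rho^{-1/2}$, so $|U|=o(n)$. The bounds on the numbers of queries and operations are immediate.

\begin{algorithm}[ht]
\caption{\texttt{Tuple Scan Test}}\label{alg:scan}
\begin{algorithmic}[1]
\STATE Fix disjoint vertex sets $U$ and $W$ with $|U|=\lceil r/\rho\rceil$ and $|W|=m\triangleq\lceil30sL/(\rho^2v)\rceil$.
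\STATE Query all pairs between $U$ and $W$.
\STATE For each $s$-subset $I\subseteq U$, compute $T_I\triangleq\sum_{w\in W}\big(\prod_{u\in I}f(\A_{uw})-1\big)$.
\STATE Decide $\cH_1$ if $\max_IT_I\ge\rho mv/2$, and $\cH_0$ otherwise.
\end{algorithmic}
\end{algorithm}

Under $\cH_0$, the summands of $T_I$ are independent, with mean $0$, variance $v$, and absolute value at most $1/\rho$. Bernstein's inequality gives
\[
\pr_0(T_I\ge\rho mv/2)\le e^{-\rho^2mv/10}\le e^{-3sL}.
\]
There are at most $e^{2sL}$ sets $I$, so the Type-I error is $o(1)$.

Under $\cH_1$, the variable $|\cK\cap U|$ is hypergeometric with mean in $[r,r+1]$. By the Chernoff and Markov inequalities, $s\le|\cK\cap U|\le L^3$ except with probability $e^{-r/8}+o(1)$. Condition on such a set $\cK\cap U$, and fix an $s$-subset $I$ of it. Each $w\in W$ is now planted with probability $\rho'=(1+o(1))\rho$. The summands of $T_I$ have mean $\rho'v$, second moment at most $v+\rho'(p/q)^sv\le2v$, and non-positive covariances. So $T_I<\rho mv/2$ with probability $O(1/(\rho^2mv))=o(1)$. This proves item~2.

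\section{Computational Lower Bounds}\label{sec:lower}

\subsection{Low-Degree Polynomials}

We view a non-adaptive query set as a graph $\Gamma$. For a set $F$ of its edges, let $V(F)$ be the set of their endpoints and put
\[
Y_F\triangleq\prod_{e\in F}\frac{\A_e-q}{\sqrt{q(1-q)}}.
\]
These functions form an orthonormal basis under $\cH_0$. Since $f(\A_e)=1+\chi Y_{\{e\}}$, every event $\cE$ determined by $\cK$ satisfies
\begin{equation}\label{eq:fourier}
\E_1[\mathbf 1_{\cE}Y_F]=\chi^{|F|}\,\pr_1\big(V(F)\subseteq\cK,\ \cE\big).
\end{equation}

We need a way to sum over the subgraphs of an arbitrary $\Gamma$. Suppose that $\Gamma$ has at most $\bar\Q$ edges. Call a vertex \emph{big} if its degree exceeds $\sqrt{\bar\Q}$, and \emph{small} otherwise. A vertex set $W$ is a \emph{core} if each of its small vertices has a small neighbor in $W$. For $F\subseteq\Gamma$, let $W(F)$ consist of the big vertices of $V(F)$ and the endpoints of those edges of $F$ that join two small vertices. Then $W(F)$ is a core, and it is nonempty when $F$ is.

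\begin{lemma}[Counting by cores]\label{lem:core}
There are at most $(4\sqrt{\bar\Q})^m$ cores of size $m$. For a core $W$, let $e(W)$ be the number of edges of $\Gamma$ inside $W$, and let $b_w$ be the number of big neighbors of $w$ in $W$. Then for all $x,y\ge0$,
\begin{equation}\label{eq:core}
\sum_{F:\,W(F)=W}x^{|F|}y^{|V(F)|}\le y^{|W|}(1+x)^{e(W)}\exp\Big(y\sum_{w\text{ small}}\big((1+x)^{b_w}-1\big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
A graph with no isolated vertices has a spanning forest of stars with at least two vertices each. So a core splits into single big vertices and stars with small centers. There are at most $2\sqrt{\bar\Q}$ big vertices. For $j\ge2$, there are at most $2\bar\Q\cdot\bar\Q^{(j-2)/2}$ such stars on $j$ vertices. In both cases a part of size $j$ has at most $2\bar\Q^{j/2}$ choices. There are at most $2^m$ ordered lists of part sizes, which proves the first claim.

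If $W(F)=W$, then every vertex of $V(F)\setminus W$ is small, and all its neighbors in $F$ are big vertices of $W$. Thus $F$ is specified by its edges inside $W$ and, for each small $w\notin W$, a possibly empty set of big neighbors in $W$. The vertex $w$ contributes a factor $1+y((1+x)^{b_w}-1)$, and \eqref{eq:core} follows.
\end{proof}

\begin{proof}[Proof of item~3]
Let $\theta\triangleq Le^{-10s\chi^2}/(10\chi^2)$. By \eqref{eq:ldbudget}, only $o(1/\rho)$ vertices have degree above $\theta\rho^{-2}$. The event $\cE$ that none of them is planted has probability $1-o(1)$. Let $\Gamma'$ be $\Gamma$ with these vertices deleted. By \eqref{eq:fourier},
\[
\sum_{F\subseteq\Gamma,\ 1\le|F|\le sL}\E_1[\mathbf 1_{\cE}Y_F]^2\le\Sigma\triangleq\sum_{F\subseteq\Gamma',\ 1\le|F|\le sL}\chi^{2|F|}\rho^{2|V(F)|}.
\]
Apply Lemma~\ref{lem:core} to $\Gamma'$ with $\bar\Q=\Q$ and $y=\rho^2$. For a core of size $m$, take $t=\min\{1,10s/m\}$ and $x=t\chi^2$. Then $\chi^{2|F|}\le t^{-sL}x^{|F|}$ and $xm\le10s\chi^2$. Furthermore,
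\begin{gather*}
t^{-sL}\le e^{mL/10},\qquad (1+x)^{e(W)}\le e^{xm^2}\le e^{mL/10},\\
\rho^2\sum_w\big((1+x)^{b_w}-1\big)\le\rho^2xe^{xm}\sum_wb_w\le\chi^2e^{10s\chi^2}m\theta=mL/10.
\end{gather*}
The first bound uses $\log z\le z$, the second uses $s\le c_0L$, and the third uses the degree bound in $\Gamma'$. Therefore, for large $n$,
\[
\Sigma\le\sum_{m\ge1}\big(4\sqrt\Q\,\rho^2e^{3L/10}\big)^m\le\sum_{m\ge1}\big(\sqrt L\,\rho^{1/5}\big)^m=o(1).
\]

Now let $g$ have degree at most $sL$, normalized so that $\E_0g=0$ and $\max\{\Var_0g,\Var_1g\}=1$. Expanding $g$ in the basis $(Y_F)$ gives $|\E_1[\mathbf 1_{\cE}g]|\le\sqrt\Sigma$. By Cauchy--Schwarz,
\[
|\E_1[\mathbf 1_{\cE}g]-\pr_1(\cE)\E_1g|\le\pr_1(\cE^c)^{1/2}.
\]
Hence $\E_1g=o(1)$.
\end{proof}

\subsection{Reduction for Non-Adaptive Algorithms}\label{sec:nonad}

Both of our reductions use the following \emph{density map}. Independently for each pair, replace an edge by a $\Bern(p)$ bit and a non-edge by a $\Bern(\frac{q-\gamma p}{1-\gamma})$ bit. This sends $\cG(h,\gamma)$ to $\cG(h,q)$ and $\cG(h,\kappa,1,\gamma)$ to $\cG(h,\kappa,p,q)$.

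Suppose that item~4 fails. Fix the best coins of the algorithm and pass to a subsequence. We obtain a query graph $\Gamma$, a polynomial-size circuit $g$ with values in $\{0,1\}$, and a constant $c\in(0,1)$ with
\begin{equation}\label{eq:adv}
\E_1g-\E_0g\ge c .
\end{equation}
Here $L=\Theta(\log n)$ and $\lambda=o(\log L)$. Choose $\Delta\ge1$ with $\lambda=o(\Delta)$ and $\Delta=o(\log L)$. At most $2\Q\rho/\Delta=o(\rho^{-2})$ vertices have degree above $\Delta/\rho$. Place them in a set $\cP$ whose size $h$ satisfies
\[
\rho^{-2}/L\le h=o(\rho^{-2}),
\]
and call the other vertices \emph{light}. Note that $h=o(n)$. Let $\Gamma'$ consist of the queries with a light endpoint, and let $x$ be their answers. Let $y$ be the answers inside $\cP$, and put $Z\triangleq\cK\cap\cP$.

A planted clique instance on $h$ vertices can supply $y$, and we will replace $x$ by noise. Let $\pr_*$ denote the resulting law: $(Z,y)$ is distributed as under $\cH_1$, and $x$ is independent of it with i.i.d.\ $\Bern(q)$ entries. This law can be far from $\pr_1$, but the next lemma limits the loss.

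\begin{lemma}[Change of measure]\label{lem:change}
The laws of $x$ under $\cH_0$ and $\cH_1$ are within total variation distance $o(1)$. Moreover, every event $\mathcal B$ determined by $(Z,x)$ satisfies
\[
\pr_1(\mathcal B)\le o(1)+\big(2e^{4\sqrt L}\,\pr_*(\mathcal B)\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
For a vertex set $I$, let $j_w(I)$ be the number of neighbors of $w$ in $I$ in the graph $\Gamma'$. Put $J\triangleq\lceil L/\sqrt{\log L}\rceil$. Call $I$ \emph{good} if $j_w(I)\le J$ for every light $w$ and
\[
\Psi(I)\triangleq\rho^2\sum_{w\text{ light}}\big((1+\chi^2)^{j_w(I)}-1\big)\le\sqrt L .
\]
Subsets of good sets are good. A light vertex $w$ has degree $d_w\le\Delta/\rho$, so
\[
\pr_1(j_w(\cK)\ge J)\le(e\Delta/J)^J=n^{-\omega(1)},\qquad \E_1(1+\chi^2)^{j_w(\cK)}\le(1+\rho\chi^2)^{d_w}.
\]
The second bound gives $\E_1\Psi(\cK)\le2\lambda e^{\chi^2\Delta}=L^{o(1)}$. Hence $\cK$ is good with probability $1-o(1)$.

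We use Lemma~\ref{lem:core} for $\Gamma'$ with $\bar\Q=L\rho^{-3}$, so that all light vertices are small. Set
\[
\zeta\triangleq4\sqrt{\bar\Q}\,\rho^2(1+\chi^2)^J=\rho^{1/2-o(1)}.
\]
Let $\cL(x)$ be the density of the measure $\pr_1(x\in\cdot\,,\ \cK\text{ good})$ with respect to $\pr_0$. By \eqref{eq:fourier}, its coefficient at $F\subseteq\Gamma'$ is at most $\chi^{|F|}\rho^{|V(F)|}$, and it vanishes unless $W=W(F)$ is good. Every edge of $\Gamma'$ has a light endpoint. So a good core has $e(W)\le J|W|$, and only light vertices can have $b_w>0$. By \eqref{eq:core},
\[
\Var_0\cL\le e^{\sqrt L}\sum_{m\ge1}\zeta^m=o(1).
\]
Since $\E_0\cL=\pr_1(\cK\text{ good})=1-o(1)$, the first claim follows.

Next let $\cL_Z(x)$ be the density of $\pr_1(x\in\cdot\,,\ \cK\text{ good}\mid Z)$. Its coefficient at $F$ is at most $\chi^{|F|}(2\rho)^{|V(F)\setminus\cP|}$. It vanishes unless $V(F)\cap\cP\subseteq Z$ and $V(F)\cup Z$ is good.

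Group such $F$ by the set $W$ of endpoints of their edges between light vertices. This set is a core, possibly empty. The edges of $F$ that meet $W$ lie inside the good set $W\cup Z$, so there are at most $J|W|$ candidates for them. Every other edge of $F$ joins $Z$ to a light vertex outside $W$. The squared coefficients in the group of $W$ therefore sum to at most
\[
\big(4\rho^2(1+\chi^2)^J\big)^{|W|}\prod_{w\text{ light}}\Big(1+4\rho^2\big((1+\chi^2)^{j_w(Z)}-1\big)\Big).
\]
The product is at most $e^{4\Psi(Z)}\le e^{4\sqrt L}$. Thus
\[
\E_0\cL_Z^2\le e^{4\sqrt L}\sum_{m\ge0}(4\zeta)^m\le2e^{4\sqrt L}.
\]
Finally, apply Cauchy--Schwarz to $\pr_1(\mathcal B,\ \cK\text{ good})=\E_*[\mathbf 1_{\mathcal B}\cL_Z]$.
\end{proof}

The lemma will show that $g$ keeps its advantage on a set of $\pr_*$-probability $\rho^{o(1)}$. Outside that set, the advantage might be negative and cancel this gain. We therefore replace $g$ by a statistic whose advantage is never negative. The construction starts from the next-bit decomposition \cite{Yao82}.

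Write $y=(y_1,\dots,y_M)$. Let $g_t$ be the mean of $g$ given $x,y_1,\dots,y_t$ when the remaining bits are i.i.d.\ $\Bern(q)$.

\begin{lemma}[Removing cancellation]\label{lem:rect}
There is a statistic $T(x,y)$, computable by a polynomial-size circuit, with $|T|\le8/c+1$ and the following property. Fix any $x$, and let the $y_t$ be independent with means $p_t\ge q$. Then $\E T\ge0$, and $\E T=0$ if all $p_t=q$. If $\E g\ge g_0(x)+c/2$, then $\E T\ge c/8$.
\end{lemma}

\begin{proof}
We have $g_t-g_{t-1}=b_t(y_t-q)$, where $b_t\in[-1,1]$ depends only on $x,y_1,\dots,y_{t-1}$. Each $b_t$ is the mean of a difference of two values of $g$. By Hoeffding's inequality and a union bound over all inputs, some fixed list of polynomially many samples estimates every $b_t$ within $1/(2M)$. So a polynomial-size circuit computes numbers $a_t=a_t(x,y_1,\dots,y_{t-1})$ with
\[
|b_t|\le a_t\le\min\{1,\ |b_t|+1/M\}.
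\]
Let $\tau$ be the first $t$ with $|\sum_{i\le t}a_i(y_i-q)|\ge8/c$, or $\tau=M$ if there is none. Define
\[
T\triangleq\sum_{t\le\tau}a_t(y_t-q),\qquad \psi\triangleq\E T=\E\sum_{t\le\tau}a_t(p_t-q).
\]
All claims except the last are now clear.

The drift of $g_t$ at step $t$ is at most $a_t(p_t-q)$ in absolute value. Hence $\E g_\tau-g_0\le\psi$, and since $0\le g_t\le1$,
\[
\E\sum_{t\le\tau}(g_t-g_{t-1})^2=\E\big[g_\tau^2-g_0^2\big]-2\,\E\sum_{t\le\tau}g_{t-1}(g_t-g_{t-1})\le1+2\psi .
\]
The martingale part $\sum_{t\le\tau}a_t(y_t-p_t)$ of $T$ therefore has second moment at most
\[
\E\sum_{t\le\tau}a_t^2(y_t-q)^2\le2(1+2\psi)+2/M\le4(1+\psi).
\]
This gives $\E|T|\le\psi+2\sqrt{1+\psi}\le2+2\psi$. We have $g=g_\tau$ unless $|T|\ge8/c$, so Markov's inequality yields
\[
\E g-g_0\le\psi+\frac c8(2+2\psi)\le2\psi+\frac c4 .
\]
If the left side is at least $c/2$, then $\psi\ge c/8$.
\end{proof}

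\begin{proof}[Proof of item~4]
Given $Z$, the bits of $y$ are independent of each other and of $x$. They have the same law under $\pr_1$ and $\pr_*$. Put $\phi(Z,x)\triangleq\E_*[g\mid Z,x]-g_0(x)\le1$. By \eqref{eq:adv} and the first part of Lemma~\ref{lem:change}, $\E_1\phi\ge c-o(1)$. So the event
\[
\mathcal B\triangleq\{\phi\ge c/2,\ |Z|\le2\rho h\}
\]
has $\pr_1(\mathcal B)\ge c/2-o(1)$. The second part of the lemma gives $\pr_*(\mathcal B)\ge\rho^{o(1)}$. Choose $\kappa\le2\rho h$ with $\pr_*(\mathcal B\mid|Z|=\kappa)\ge\rho^{o(1)}$. By Lemma~\ref{lem:rect},
\begin{equation}\label{eq:means}
\E_0T=0,\qquad\E_*\big[T\mid|Z|=\kappa\big]\ge\rho^{o(1)} .
\end{equation}

Let $G$ be drawn from $\cG(h,\gamma)$ or $\cG(h,\kappa,1,\gamma)$. Identify its vertices with $\cP$ by a uniformly random bijection. Obtain $y$ by the density map, draw $x$ from its null law, and compute $T$. Call the result $T_\omega(G)$, where $\omega$ denotes all this auxiliary randomness, and let $\bar T(G)\triangleq\E_\omega T_\omega(G)$.

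Condition on the location of the clique, if there is one. The mean of $\bar T$ is given by \eqref{eq:means}, and the entries of $G$ are independent. Expand $T_\omega$ in the orthonormal product basis for the non-constant entries, with coefficients $\widehat T_\omega(F)$. A coefficient vanishes unless all pairs in $F$ are read. For $F\ne\emptyset$, this has probability at most $\eta\triangleq\Q/\binom h2\le\rho^{1-o(1)}$ over $\omega$. By Cauchy--Schwarz,
\[
\Var\,\bar T=\sum_{F\ne\emptyset}\big(\E_\omega\widehat T_\omega(F)\big)^2\le\eta\,\E_\omega\sum_{F\neq\emptyset}\widehat T_\omega(F)^2=O(\eta).
\]

Average $T_\omega(G)$ over $\lceil1/\rho\rceil$ independent choices of $\omega$. The average has the means in \eqref{eq:means} and variance at most $\rho^{1-o(1)}$. Comparing it with $\rho^{1/4}$ gives a test with risk $o(1)$. The test has size polynomial in $h$, and $\kappa\le2\rho h=o(\sqrt h)$. This contradicts Conjecture~\ref{conj:pc}.
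\end{proof}

\subsection{Reduction for Adaptive Algorithms}\label{sec:ad}

The idea behind item~5 is as follows. Even if the planted vertices of the pool are revealed, a query from one of them to an outside vertex contributes only about $\rho^2\chi^2/2$ to the relative entropy. An efficient algorithm cannot direct more than a fraction $(1+o(1))\rho$ of its budget to such queries. The total is therefore $\lambda/2+o(1)$.

The next two lemmas give the computational step. In both, we assume Conjecture~\ref{conj:pc}, let $h\to\infty$, and suppose that $\kappa^2\log h=o(h)$.

\begin{lemma}[Rare events]\label{lem:mult}
Suppose that a polynomial-size randomized circuit accepts $\cG(h,\gamma)$ with probability $\pi_0$, and $\cG(h,\kappa,1,\gamma)$ with probability $\pi_1$. Then $\pi_1\le(1+o(1))\pi_0+h^{-C}$ for every constant $C$.
\end{lemma}

The lemma holds along every sequence of parameters and circuits. Taking the worst ones shows that the $o(1)$ term is uniform over circuits of a given polynomial size.

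\begin{proof}
Otherwise, $\pi_1\ge(1+c)\pi_0+h^{-C}$ along a subsequence, for some $c>0$. Choose $N$ with $\kappa^2+\sqrt h=o(N)$ and $N\log h=o(h)$. Given a graph $G$ on $[N]$, embed it in $[h]$ by a uniformly random injection $\iota$. Fill the other pairs with $\Bern(\gamma)$ bits to obtain a graph $X$. Let $\sigma(G)$ be the probability that the circuit accepts $X$. Its mean is $\pi_0$ for $G\sim\cG(N,\gamma)$ and $\pi_1$ for $G\sim\cG(N,\kappa,1,\gamma)$. We claim that in case $i\in\{0,1\}$, if $\pi_i>0$, then
\begin{equation}\label{eq:conc}
\E\,\big|\sigma(G)/\pi_i-1\big|\le\big(2(N/h)\log(1/\pi_i)\big)^{1/2}.
\end{equation}

We use Shearer's inequality in the following form. If $\mu$ is a product measure and a random set $I$ contains each coordinate with probability at most $\eta$, then the marginals of any $\nu$ satisfy $\E_I\KL(\nu_I\|\mu_I)\le\eta\,\KL(\nu\|\mu)$. Indeed, by convexity, each term in the chain rule for $\nu_I$ is at most the corresponding term for $\nu$.

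Consider $i=1$. By symmetry, assume that the clique of $G$ is $[\kappa]$, and let $K=\iota([\kappa])$. Given $K$, the graph $X$ has a product law, and $\iota$ is independent of $X$ and of acceptance. Each pair not inside $K$ lies in the image of $\iota$ with probability at most $N/h$.

Let $\pi_K$ be the acceptance probability given $K$. Conditioning on acceptance changes the law of $X$ given $K$ by relative entropy at most $\log(1/\pi_K)$. By Shearer's inequality and convexity, it changes the law of $G$ by relative entropy at most
\[
\frac Nh\,\E\big[\log(1/\pi_K)\mid\text{accept}\big]\le\frac Nh\log(1/\pi_1).
\]
The last step is Jensen's inequality. The conditioned law of $G$ has density $\sigma/\pi_1$, so Pinsker's inequality gives \eqref{eq:conc}. The case $i=0$ is the same argument with $K=\emptyset$.

In the planted case, \eqref{eq:conc} gives $\sigma=(1+o(1))\pi_1$ with probability $1-o(1)$. In the null case, $\sigma\le(1+o(1))\pi_1/(1+c)$ with probability $1-o(1)$. This follows from \eqref{eq:conc} if $\pi_0\ge\pi_1/\log h$, and from Markov's inequality otherwise. Polynomially many samples estimate $\sigma(G)$ within $o(h^{-C})$. We obtain a test with vanishing risk for a clique of size $o(\sqrt N)$, which is a contradiction.
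\end{proof}

\begin{lemma}[Guessing planted vertices]\label{lem:guess}
Fix $j\ge1$. Suppose that a polynomial-size randomized circuit receives a sample of $\cG(h,\kappa,1,\gamma)$ with clique $K$, and outputs a $j$-set $U$ or nothing. Then
\[
\pr(U\text{ is output and }U\subseteq K)\le(1+o(1))\,\gamma^{-\binom j2}(\kappa/h)^j .
\]
\end{lemma}

\begin{proof}
We may assume that $\kappa\ge j$. Fix a $j$-set $I$ and condition on $I\subseteq K$. Expose all pairs that meet $I$, and let $W$ be the common neighborhood of $I$. Except with probability $h^{-j-1}$, we have $|W|=\gamma^jh+O(\sqrt{h\log h})$. On this event, the density of the exposed pairs with respect to their null law is at most
\[
\gamma^{-\binom j2-j(\kappa-j)}\frac{\binom{|W|}{\kappa-j}}{\binom{h-j}{\kappa-j}}\le\gamma^{-\binom j2}\Big(\frac{|W|}{\gamma^j(h-j)}\Big)^{\kappa-j}=(1+o(1))\gamma^{-\binom j2}.
\]
Given the exposed pairs, the graph on $W$ has law $\cG(|W|,\kappa-j,1,\gamma)$, and the remaining pairs are independent $\Bern(\gamma)$. Apply Lemma~\ref{lem:mult} on $W$ to the event $U=I$, with the exposed pairs built into the circuit. Averaging over these pairs gives
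\[
\pr(U=I\mid I\subseteq K)\le(1+o(1))\gamma^{-\binom j2}\,\pr_{\cG(h,\gamma)}(U=I)+O(h^{-j-1}),
\]
uniformly in $I$. Multiply by $\pr(I\subseteq K)\le(\kappa/h)^j$ and sum over $I$.
\end{proof}

\begin{proof}[Proof of item~5]
Let $\alpha$ be the Type-I error of a polynomial-time pooled algorithm. We may assume that it never repeats a query and that $\delta<1$. By relabeling the vertices and enlarging the pool, we may take $\cP=[h]$ with $\rho^{-3/2}\le h=o(\rho^{-2}/\log n)$. Put $d\triangleq\lfloor\rho^{-1+\delta}\rfloor$, and fix an integer $J$ with $\delta(J-1)\ge3$.

Let $Z\triangleq\cK\cap\cP$ and $\cK'\triangleq\cK\setminus\cP$. With probability $1-o(1)$, the size of $Z$ is within $(\rho h)^{2/3}$ of $\rho h$. It suffices to bound the Type-II error conditioned on $|Z|=\kappa$, for an arbitrary $\kappa$ in this range. From now on, $\pr_1$ includes this conditioning. Note that $\kappa^2\log h=o(h)$.

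Under $\pr_*$, let $Z$ have the same law, let the pairs inside $Z$ be $\Bern(p)$, and let all other pairs be $\Bern(q)$. Call a query a \emph{hit} if it joins $Z$ to a vertex outside $\cP$. When a query is proposed, we halt without answering if, counting that query, one of the following holds. The rules are checked in order.
\begin{enumerate}
\item[(a)] Some outside vertex is in more than $d$ queries.
\item[(b)] There are more than $L\rho^{-2}$ hits, or $J$ hits share an outside vertex.
\item[(c)] Some vertex of $\cK'$ has been queried with $J$ other vertices of $\cK'$. This rule applies only under $\pr_1$.
\end{enumerate}
The \emph{record} consists of $Z$, the algorithm's coins, the answers, and the halting event, if any. Rules (a) and (b) depend only on the record so far. We compare the laws of the record under $\pr_*$ and $\pr_1$.

\medskip\noindent\emph{Step 1: the run under $\pr_*$.}
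Consider the run with rule (a) alone. It can be simulated from a sample of $\cG(h,\kappa,1,\gamma)$ with clique $Z$, by using the density map inside $\cP$ and fresh $\Bern(q)$ bits elsewhere. On a sample of $\cG(h,\gamma)$, the same simulation gives the run under $\cH_0$. By Lemma~\ref{lem:mult}, the $\pr_*$-probability that rule (a) fires or the algorithm decides $\cH_1$ is at most $\alpha+o(1)$.

Let $N_j$ count the sets of $j$ hits that share an outside vertex, so that $N_1$ is the number of hits. List, with multiplicity, the $j$-sets of pool vertices that were queried with a common outside vertex. Pad the list with blanks to length $\Q d^{j-1}$, and output a uniformly random entry. Lemma~\ref{lem:guess} gives
\begin{equation}\label{eq:hits}
\E_*N_1\le(1+o(1))\rho\Q,\qquad\E_*N_j=O\big(\rho^{-2+\delta(j-1)}\big)\quad\text{for }2\le j\le J.
\end{equation}
By Markov's inequality, rule (b) fires with probability $o(1)$. Imposing it can only decrease each $N_j$. Let $\cE$ be the event that no rule fires and the algorithm decides $\cH_0$. Then
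\begin{equation}\label{eq:E}
\pr_*(\cE)\ge1-\alpha-o(1).
\end{equation}

\medskip\noindent\emph{Step 2: the posterior under $\pr_1$.}
Fix a partial record whose pending query has passed rules (a) and (b). The following argument applies both before and after we condition on its passing rule (c).

Call a value of $\cK'$ \emph{admissible} if it does not trigger (c) on the queries checked so far. The posterior of $\cK'$ is supported on admissible sets. There it is proportional to the product of $f(\A_e)$ over the answered queries inside $Z\cup\cK'$, which we call the \emph{weight} of $\cK'$.

Call an outside vertex \emph{free} if it is not in $\cK'$ and shares no query, answered or pending, with $Z\cup\cK'$. By rules (a) and (b), the number of free vertices is at least
\[
n-h-k-kd-L\rho^{-2}=(1-o(1))n.
\]
Fix an outside vertex $w$. If $\cK'$ is admissible and contains $w$, then replacing $w$ by any free vertex gives another admissible set. Each resulting set arises in at most $k$ ways. Fewer than $2J$ answered queries join $w$ to $\cK$, so the old weight is at most $(p/q)^{2J}$ times the new weight. If there is no such query, the two weights are equal.

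Let $C\triangleq2(p/q)^{2J}$. Double counting shows that, for every set $I$ of outside vertices with $w\notin I$, the posterior satisfies $\pr(I\cup\{w\}\subseteq\cK')\le C\rho\,\pr(I\subseteq\cK')$. Induction on $|I|$, and the same count in the case of equal weights, give
\begin{align}
\pr(I\subseteq\cK')&\le(C\rho)^{|I|},\label{eq:post1}\\
\pr(w\in\cK'\text{ and no answered query joins $w$ to }\cK)&\le(1+o(1))\rho.\label{eq:post2}
\end{align}
Both bounds are uniform over records.

\medskip\noindent\emph{Step 3: relative entropy.}
Rule (c) can fire only if both endpoints of the pending query lie in $\cK'$ and one of them has $J-1$ earlier partners in $\cK'$. By \eqref{eq:post1}, this has conditional probability at most $2d^{J-1}(C\rho)^{J+1}=O(\rho^5)$.

If the rule does not fire, the answer under $\pr_1$ is $\Bern(q+\pi(p-q))$, where $\pi$ is the posterior probability that both endpoints are planted. There are three cases.
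\begin{itemize}
\item The query lies inside $\cP$, or joins $\cP\setminus Z$ to an outside vertex. Its answer has the same law under $\pr_*$ and $\pr_1$.
\item The query joins two outside vertices. Then $\pi=O(\rho^2)$ by \eqref{eq:post1}.
\item The query is a hit at an outside vertex $w$. Then $\pi\le C\rho$. If it is the first hit at $w$, then \eqref{eq:post1} and \eqref{eq:post2} give $\pi\le(1+o(1))\rho+d(C\rho)^2=(1+o(1))\rho$.
\end{itemize}
In the last two cases, the answer under $\pr_*$ is $\Bern(q)$. At most $N_2$ hits are not the first at their outside vertex. By the chain rule, \eqref{eq:taylor} and \eqref{eq:hits}, the laws of the record satisfy
\begin{equation}\label{eq:KL}
\KL(\pr_*\|\pr_1)\le(1+o(1))\frac{\rho^2\chi^2}2\,\E_*N_1+O(\rho^2)\,\E_*N_2+O(\Q\rho^4)\le\frac\lambda2+o(1).
\end{equation}

The conditional Type-II error is at least $\pr_1(\cE)$. The Bretagnolle--Huber inequality \cite[Lemma~2.6]{Tsy08} gives
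\[
\pr_*(\cE^c)+\pr_1(\cE)\ge\tfrac12\exp\big(-\KL(\pr_*\|\pr_1)\big).
\]
Together with \eqref{eq:E} and \eqref{eq:KL}, this proves $\R\ge\frac12e^{-\lambda/2}-o(1)$.

If $\alpha=o(1)$, then $\pr_*(\cE)\to1$, and the data-processing inequality gives
\[
\frac\lambda2+o(1)\ge\KL\big(\pr_*(\cE)\,\|\,\pr_1(\cE)\big)\ge(1-o(1))\log\frac1{\pr_1(\cE)}-o(1).
\]
Hence $\pr_1(\cE)\ge e^{-\lambda/2}-o(1)$, which completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion and Outlook}

An efficient adaptive test detects a planted dense subgraph with any budget $\Q=\omega((n/k)^3)$, and its risk is at most $e^{-\lambda/2}+o(1)$. Under the planted clique conjecture, efficient non-adaptive tests need more queries by an unbounded factor, and no efficient pooled test has a better exponent. The following questions remain open.
\begin{itemize}
\item Does item~5 hold for all efficient adaptive algorithms? Our reduction answers every query at an outside vertex with noise. It does not handle an algorithm that later chooses to query many of those vertices heavily.
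\item Can the factor $\log\log n$ in item~4 be raised to $\log n$, as item~3 suggests? The reduction needs $\lambda=o(\Delta)$ to stay below the planted clique threshold, while the change of measure needs $\Delta=O(\log\log n)$.
\item Items~2 and~3 both decay exponentially in $s$, at different rates. What is the exact trade-off between running time and queries?
\end{itemize}

\end{document}
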